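# The Cost of Safety in Qualitative Possibilistic Mixed-Observable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A qualitative possibilistic mixed-observable MDP ($\pi$-MOMDP) with $h$ hidden states and a scale of $\ell$ degrees has $N=\ell^h-(\ell-1)^h$ beliefs per visible state. Its optimistic criterion is intended for problems in which the agent cannot get blocked. We show that finding out whether blocking can be avoided costs, in the worst case, as much as enumerating the beliefs. For all $h,\ell\ge3$ with $N$ large, every deterministic word-RAM algorithm that decides whether some policy is sure to reach a belief of positive preference takes at least $N/(\log N)^5$ steps on some model with $(\log N)^{O(1)}$ visible states. No complexity hypothesis is used. On a fixed scale, we also determine the exact base of the exponential for every safety requirement that neglects fewer trajectories than the pessimistic criterion does. Finally, two results concern the optimistic policy itself and hold even if the hidden state never changes. Remaining optimal after every history can require exactly $N$ memory states. Under the Strong Exponential Time Hypothesis, whether the policy returned by value iteration can be blocked cannot be decided in $(\ell-\varepsilon)^h$ times polynomial time.

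## 1 INTRODUCTION

Possibilistic POMDPs, introduced by Sabbadin [15], describe sequential decision problems in which plausibilities and preferences are only ranked on a finite scale. Their belief space is finite, but exponentially large. Drougard, Farges, Teichteil-Königsbuch and Dubois [7] reduced it by separating visible from hidden state variables. With $h$ hidden states and $\ell$ degrees, there remain

$$N=\ell^h-(\ell-1)^h$$

beliefs per visible state. They gave a value iteration algorithm on this space and proved that it returns an optimal policy for an optimistic criterion. A symbolic version followed in [8].

Consider a robot that must identify a target with unreliable sensors. The optimistic criterion is satisfied as soon as one plausible sequence of observations leads to success, even if another leaves the robot stuck forever. It is therefore recommended in [7] only when there is no such risk, and unsafe problems are left for future work. A user then needs to know whether some policy avoids the risk. This can be decided by going through all the beliefs. We ask whether a further reduction, in the spirit of [7], can avoid doing so.

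One might expect that it can. With two degrees, the question is a game of imperfect information. Such games are EXPTIME-hard, but they are solved by tracking subsets of states [14], of which there are $2^h$ per visible state. Likewise, reaching a set of states almost surely in a probabilistic POMDP depends only on the supports of the distributions [4]. Hardness inherited from the two-degree case thus cannot put $\ell$ in the base of the exponential. Complexity classifications are known for related possibilistic models [9], but we know of no earlier lower bound for $\pi$-MOMDPs that does so.

Our first contribution is that no such reduction exists. For $h,\ell\ge3$, deciding safety deterministically takes time $N$ up to logarithmic factors, unconditionally (Theorem 3). In particular, no running time $f(h)M^{O(1)}$ is possible, where $M$ is the size of the model. The cause is min-based conditioning. It allows the environment to test the degree of a hidden state both from above and from below, so that a belief behaves as $h-1$ registers with $\ell$ values each.

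Our second contribution measures what is gained by neglecting unlikely trajectories. Number the degrees $0,\dots,\ell-1$, and require that every trajectory of possibility above $\rho$ end with preference at least $\lambda\ge1$. On a fixed scale, if $\rho+\lambda<\ell-1$, the optimal base of the exponential is exactly $\ell+1-\rho-\lambda$ (Theorem 4).

Finally, we study the policy of [7] when the hidden state is static, as in target recognition. Executing it can require all $N$ beliefs as memory (Theorem 5). Under the Strong Exponential Time Hypothesis (SETH), deciding whether it can be blocked takes time close to $N$ (Theorem 6).

The route from alternation [3] and diagonalization [6] to unconditional bounds for games is classical. It was followed for pebble games in [1, 2], with a constant-factor loss in the exponent. To avoid this loss we adapt the simulation of random access by cyclic circuits, due to Heath, Kolesnikov and Ostrovsky [12] and Heath [11]. The version we need is proved in Appendix A.

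## 2 BACKGROUND

### 2.1 Qualitative possibilistic MOMDPs

We use the model of [7], with the scale written $\mathcal L=\{0,\dots,k\}$, so that $\ell=k+1$. A state is a pair $(v,s)\in\mathcal S_v\times\mathcal S_h$, where $v$ is visible and $\#\mathcal S_h=h$. The model gives transition degrees $\pi(v',s'\mid v,s,a)$, observation degrees $\pi(o\mid v',s',a)$ for $o\in\mathcal O_h$, and preferences $\mu(v,s)$, all in $\mathcal L$. Possibility distributions are normalized, that is, their maximum is $k$. There is a *stay* action, which changes nothing and gives no information. We call the other actions *moves*.

A *belief state* is a pair $(v,\beta)$, where $\beta$ is one of the $N$ possibility distributions on $\mathcal S_h$. The initial one is part of the model. Note that

$$\ell^{h-1}\le N\le h\,\ell^{h-1}.$$

After action $a$, the agent sees an *outcome* $(v',o)$. Let

$$J(s')=\max_s\min\{\beta(s),\ \pi(v',s'\mid v,s,a),\ \pi(o\mid v',s',a)\}.$$

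The possibility of the outcome is $p=\max_{s'}J(s')$. If $p>0$, the next belief state is $(v',\beta')$, where

$$\beta'(s')=\begin{cases}k&\text{if }J(s')=p,\\ J(s')&\text{otherwise.}\end{cases}\tag{1}$$

The preference of a belief state is $\mu(v,\beta)=\min_s\max\{\mu(v,s),\,k-\beta(s)\}$. We call the belief state *satisfactory* if its preference is positive. Equivalently,

$$\mu(v,s)>0\quad\text{for every }s\text{ with }\beta(s)=k.\tag{2}$$

A *history* is a sequence of actions and outcomes, and it determines a trajectory of belief states. Its possibility is the minimum of those of its outcomes. It is *possible* if this minimum is positive. A *policy* maps histories to actions.

The optimistic criterion is the maximum, over trajectories, of the minimum of possibility and final preference. Algorithm 2 of [7], which we call VI, starts from $u_0=\mu$ and from the policy that always stays. It iterates

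$$u_{t+1}(v,\beta)=\max_a\max_{(v',o)}\min\{p,\ u_t(v',\beta')\}.$$

The action at $(v,\beta)$ is replaced by a maximizing one only when the value strictly increases. Ties are broken arbitrarily. The returned stationary policy is optimal from every belief state [7].

### 2.2 Safe and blocked policies

A policy is *safe* if, for some horizon, all its possible trajectories of that length end in a satisfactory belief state. A policy *can be blocked* if it has a possible history such that neither this history nor any of its possible continuations under the policy visits a satisfactory belief state.

A safe policy cannot be blocked. Safe policies and policies that cannot be blocked correspond to the strong and the strong cyclic plans of [5]. As in [7], success is judged on the belief.

A model is given by lists of its degrees, states, actions, observations and nonzero table entries. Its *size* $M$ is the total length of these lists.

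Algorithms are deterministic programs for the word RAM. They use arithmetic and Boolean operations, shifts, conditional jumps and indirect addressing. Memory is initially zero outside the input. Words have $C\lceil\log(N+M)\rceil$ bits, where the constant $C$ may depend on the algorithm. Logarithms are in base 2.

**Proposition 1.** *The existence of a safe policy can be decided in time $O(N\,M\,h\,\#\mathcal O_h)$.*

*Proof.* Let $W$ be the smallest set that contains the satisfactory belief states, and every belief state having an action all of whose possible outcomes lead into $W$. From $W$, the agent can force a satisfactory belief state and then stay. Outside $W$, every action has a possible outcome outside $W$. So a safe policy exists exactly when the initial belief state is in $W$.

The graph of belief transitions can be built within the stated time. The set $W$ is then found in linear time by backward propagation, with one counter of remaining outcomes for each belief state and action. □

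## 3 Beliefs as registers

From now on $k\ge2$. The models built in this section and in Section 5 have hidden states $0,\dots,d$, where $d=h-1$. They have a single observation, so an outcome is just a visible state. Their initial belief is total ignorance, $\beta\equiv k$. Preferences are $0$ unless stated otherwise. At a *terminal* visible state, all actions behave like stay.

We describe a move $a$ at $v$ by its *branches*. A branch $(v',P)$, where $P$ is an $h\times h$ matrix, means that $\pi(v',s'\mid v,s,a)=P(s,s')$. We use the following matrices, whose unlisted entries are $0$.

| Matrix | Entries |
|---|---|
| $\mathrm{Id}$ | $P(s,s)=k$ for all $s$ |
| $\mathrm{Cap}_c$ | $P(s,s)=c$ for all $s$ |
| $\mathrm{Duel}_i$ | $P(i,i)=k$, and $P(s,s)=k-1$ for $s\ne i$ |
| $\mathrm{Drop}_{i,c}$ | $P(i,i)=c$, and $P(s,s)=k$ for $s\ne i$ |
| $\mathrm{Write}_{i,c}$, for $i\neq0$ | $P(0,i)=c$, $P(i,0)=k$, and $P(s,s)=k$ for $s\ne i$ |

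Every move will have a branch with matrix $\mathrm{Id}$, which ensures normalization.

### 3.1 Testing a degree

For each hidden state $i$, introduce terminal states $\mathrm{Not}_i$ and $\mathrm{Is}_i$, with $\mu(\mathrm{Not}_i,s)=1$ for $s\ne i$ and $\mu(\mathrm{Is}_i,i)=1$. Introduce also two *test states*:

- at $\mathrm{Lo}_i$, every move has the branch $(\mathrm{Not}_i,\mathrm{Id})$;
- at $\mathrm{Hi}_i$, every move has the branch $(\mathrm{Is}_i,\mathrm{Duel}_i)$.

A test is *passed* if this branch leads to a satisfactory belief state. Each construction will add an $\mathrm{Id}$ branch at $\mathrm{Hi}_i$.

**Lemma 1.** *Let $\beta$ be any belief and $1\le c\le k$. A branch with matrix $\mathrm{Cap}_c$ or $\mathrm{Duel}_i$ is always possible. After the branch $(\mathrm{Lo}_i,\mathrm{Cap}_c)$ is taken from $\beta$, the test is passed if and only if $\beta(i)<c$. After the branch $(\mathrm{Hi}_i,\mathrm{Cap}_c)$, it is passed if and only if $\beta(i)\ge c$.*

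*Proof.* For $\mathrm{Cap}_c$ we have $J=\min\{\beta,c\}$ and $p=c>0$. By (1), the new belief satisfies $\beta'(i)=k$ if and only if $\beta(i)\ge c$. With (2), this settles the test $\mathrm{Lo}_i$.

Now apply $\mathrm{Duel}_i$ to a belief $\beta'$. If $\beta'(i)=k$, then $p=k$, and $i$ is the only state of degree $k$ afterwards. The test is passed. Otherwise some $s\ne i$ has $\beta'(s)=k$, so $p=J(s)=k-1>0$. Equation (1) raises $s$ to degree $k$, and the test fails. □

The second test uses $k\ge2$. On a scale with two degrees, its failing outcome would be impossible.

### 3.2 Register games

A *register game* has $d$ registers $x=(x_1,\dots,x_d)\in\mathcal L^d$, initially all equal to $k$, and a finite set of control states. Two of these, *accept* and *reject*, end the game. Each of the others, including the initial one, is of one of three types:

- at an *agent state*, the agent chooses one of two successors $q_0,q_1$;
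- at a *nature state*, nature chooses one of two successors $q_0,q_1$;
- an *access state* has a register index $i$ and a table $c\mapsto(w_c,q_c)$ on $\mathcal L$. If $x_i=c$, then $x_i$ becomes $w_c$ and control passes to $q_c$.

A position $(q,x)$ is *won* if the agent can force accept, and *lost* if nature can force reject. It may be neither. Since there are finitely many positions, a player who can force its target can do so in a bounded number of steps, with choices that depend only on the position. The game is won or lost if its initial position is.

**Theorem 1.** *Let $\ell\ge3$. From a register game with $d$ registers and $m$ control states one can build, in time $O(\ell d(m+d))$, a $\pi$-MOMDP with $d+1$ hidden states, $m+4(d+1)$ visible states and $\ell+1$ actions, such that:*

1. *its optimistic value is $k$;*
2. *if the game is won, there is a safe policy, and VI returns one for some way of breaking ties;*
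3. *if the game is lost, every policy can be blocked.*

*Proof.* The visible states are the control states and the states of Section 3.1. Accept and reject are terminal, and $\mu(\text{accept},s)=k$ for all $s$. The moves are the elements $c\in\mathcal L$. At every nonterminal state, every move has the branch $(\text{accept},\mathrm{Id})$. In addition, move $c$ has the following branches.

- At an agent state: $(q_{c\bmod2},\mathrm{Id})$.
- At a nature state: $(q_0,\mathrm{Id})$ and $(q_1,\mathrm{Id})$.
- At an access state for register $i$: $(q_c,\mathrm{Write}_{i,w_c})$, together with $(\mathrm{Lo}_i,\mathrm{Cap}_{c+1})$ if $c<k$, and $(\mathrm{Hi}_i,\mathrm{Cap}_c)$ if $c>0$.

Different branches of one move can share a target only if it is accept. We then take the entrywise maximum of their matrices, since the belief at accept is irrelevant.

Represent the position $(q,x)$ by $(q,\beta_x)$, where $\beta_x(0)=k$ and $\beta_x(i)=x_i$ for $i\ge1$. Applied to $\beta_x$, the matrix $\mathrm{Write}_{i,w}$ gives $J(0)=k$, $J(i)=w$, and $J(s)=x_s$ elsewhere. It therefore performs the assignment $x_i:=w$.

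At an access state, move $c$ acts as the claim that $x_i=c$. If the claim is true, the first branch executes the step of the game, and by Lemma 1 the tests offered are passed. If $x_i>c$, the test $\mathrm{Lo}_i$ is offered and fails. If $x_i<c$, the test $\mathrm{Hi}_i$ is offered and fails.

For part 1, every move at a nonterminal state reaches accept with possibility $k$. So VI assigns the value $k$ to all these belief states in its first iteration. It may select any move there, and it never changes its choice. At terminal states it stays.

For part 2, let the agent follow a winning strategy, make true claims, move at test states and stay at terminal states. This stationary policy is among the possible outputs of VI. Each of its possible trajectories follows the game until it enters accept or a test that is passed. This happens within a bounded number of steps, so the policy is safe.

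For part 3, fix a policy and build a possible history as follows. While the claims are true, follow the game, using nature's forcing strategy at nature states. At the first false claim, enter the failing test, and take its failing branch when the policy next moves. Either the policy stays forever at some nonterminal state, or the history reaches an unsatisfactory terminal belief state. In both cases no satisfactory belief state is visited, before or afterwards. □

## 4 Deciding safety

### 4.1 An unconditional lower bound

The registers of a game can hold $\ell^d$ different contents. The next theorem says that this is enough to simulate a computation of almost $\ell^d$ steps.

**Theorem 2.** *There is a constant $c_0$ such that the following holds for all large $n$. Let $d\ge2$, $\ell\ge3$ and $2^n\le\ell^d<2^{n+1}$. Given a RAM program $P$ of length at most $n$ and an input of at most $n$ words, one can build in time $\ell n^{c_0}$ a register game with $d$ registers, $\ell$ values and at most $n^{c_0}$ control states. The game is lost if $P$, run with $n^2$-bit words, accepts the input within $2^n/n^3$ steps. It is won otherwise.*

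*Proof.* See Appendix A. □

**Theorem 3.** *There is a constant $c$ with the following property. Let $A$ be an algorithm that answers yes on models having a safe policy, and no on models in which every policy can be blocked. For all $h\ge3$ and $\ell\ge3$ such that $N$ is large enough (depending on $A$), algorithm $A$ takes at least*

$$\frac{N}{(\log N)^5}$$

*steps on some $\pi$-MOMDP with $h$ hidden states, $\ell$ degrees, at most $(\log N)^c$ visible states and size at most $\ell(\log N)^c$. This model starts from total ignorance and has optimistic value $k$.*

*Proof.* Consider the following program $D$, whose input is a triple $(P,h,\ell)$.

1. Set $d=h-1$ and $n=\lfloor\log\ell^d\rfloor$.
2. Build the game of Theorem 2 for the program $P$ and the input $(P,h,\ell)$.
3. Convert it to a model by Theorem 1.
4. Run $A$ on this model, and accept if and only if $A$ answers yes.

We have $h\le n+1$ and $2^n\le N\le(n+1)2^{n+1}$, so $n$ is large when $N$ is. Run $D$ on $(D,h,\ell)$ with $n^2$-bit words. For large $n$ the hypotheses of Theorem 2 hold, and the model has the stated parameters. The words of $A$ have $O(n)$ bits, so $D$ emulates $A$ with constant overhead.

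By Theorem 1, $D$ accepts if and only if the game is won. By Theorem 2, the game is won if and only if $D$ does not accept within $2^n/n^3$ steps. Hence $D$ cannot halt within $2^n/n^3$ steps.

Since $d\ge2$, steps 1 to 3 take time $\ell n^{O(1)}\le2^{(n+1)/2}n^{O(1)}$. Therefore $A$ takes $\Omega(2^n/n^3)=\Omega(N/(\log N)^4)$ steps, which exceeds the stated bound for large $N$. □

The theorem covers both the existence of a safe policy and the existence of a policy that cannot be blocked. By Theorem 1, its proof also covers deciding whether the ties of VI can be broken safely.

On the hard models, the bound equals the total number $\#\mathcal S_v\cdot N$ of belief states, up to a power of $\log N$. Combining it with Proposition 1 gives the following.

**Corollary 1.** *For the problem of deciding whether a safe policy exists:*

1. *for each fixed $\ell\ge3$, time $\ell^hM^{O(1)}$ suffices, and time $b^hM^{O(1)}$ is impossible for every $b<\ell$;*
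2. *for each fixed $h\ge3$, time $O(M^h)$ suffices for models with one observation, and time $O(M^{h-1-\varepsilon})$ is impossible for them, for every $\varepsilon>0$.*

*In particular, no algorithm runs in time $f(h)M^{O(1)}$, for any function $f$.*

### 4.2 Neglecting unlikely trajectories

For degrees $\rho\ge0$ and $\lambda\ge1$, call a policy *$(\rho,\lambda)$-safe* if, for some horizon, all its trajectories of that length with possibility greater than $\rho$ end with preference at least $\lambda$.

Safety is the case $(0,1)$. The pessimistic criterion of [15], with terminal preferences, is at least $\lambda$ exactly when the policy is $(k-\lambda,\lambda)$-safe. We settle all the cases in which fewer trajectories are neglected.

**Theorem 4.** *Fix $k$, $\rho\ge0$ and $\lambda\ge1$ with $\rho+\lambda<k$, and let $\ell'=\ell+1-\rho-\lambda$. The existence of a $(\rho,\lambda)$-safe policy can be decided in time $(\ell')^hM^{O(1)}$. For all large $h$, every algorithm for it takes $(\ell')^h/h^{O(1)}$ steps on some model of size $h^{O(1)}$.*

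*Proof.* Let $k'=\ell'-1\ge2$ and $\gamma=\rho+k'=k-\lambda+1$. Define a map from $\mathcal L$ onto $\{0,\dots,k'\}$ by

$$\varphi(c)=\min\{\max\{c,\rho\},\gamma\}-\rho.$$

The *clipped model* is obtained by applying $\varphi$ to all possibility degrees. Its preference is $k'$ where $\mu\ge\lambda$, and $0$ elsewhere.

Since $\varphi$ is monotone, it commutes with $\min$ and $\max$. From the belief $\varphi\circ\beta$, the clipped model thus produces $\varphi\circ J$ and $\varphi(p)$. An outcome is possible in it if and only if $p>\rho$. For such an outcome, $\varphi$ also commutes with (1):

- If $p<\gamma$, then $J(s')=p$ if and only if $\varphi(J(s'))=\varphi(p)$, so the same states are raised.
- If $p\ge\gamma$, then $\varphi(p)=k'$, and conditioning leaves $\varphi\circ J$ unchanged. The entries raised in the original model already had image $k'$.

Finally, $\mu(v,\beta)\ge\lambda$ means that $\beta(s)<\gamma$ whenever $\mu(v,s)<\lambda$. By (2), this says that $(v,\varphi\circ\beta)$ is satisfactory in the clipped model. So a policy is $(\rho,\lambda)$-safe if and only if it is safe in the clipped model. Proposition 1 gives the upper bound.

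Conversely, take a model on the scale $\{0,\dots,k'\}$. By (2), we may replace its positive preferences by $k'$ without affecting safety. It is then the clipped version of the model obtained by the substitution $0\mapsto0$, $k'\mapsto k$, and $c\mapsto c+\rho$ otherwise. Theorem 3, applied with $\ell'$ degrees, gives the lower bound. □

## 5 The optimistic policy with a static hidden state

The matrix $\mathrm{Write}$ changes the hidden state. In the target recognition problem of [7], the hidden state is *static*: it never changes. In this section we use only diagonal matrices, so our models are static too. They have two moves, *low* and *high*, which have the same branches unless stated otherwise. At $\mathrm{Hi}_i$ we add the branch $(\mathrm{Hi}_i,\mathrm{Id})$. A test that is passed then has optimistic value $1$, and a test that fails has value $0$.

A *controller* implements a policy with a finite memory. It chooses its action from its memory and the current visible state. It updates its memory from these and the outcome.

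**Theorem 5.** *For all $h\ge2$ and $\ell\ge3$, there is a static model with three actions and $O(h\ell)$ visible states in which a controller needs $N$ memory states to be optimal for the optimistic criterion after every possible history. A controller that cannot be blocked also needs $N$ memory states. In both cases $N$ suffice.*

*Proof.* The initial visible state is $H$. For every hidden state $i$, it has the branches $(W_{i,c},\mathrm{Drop}_{i,c})$ for $0\le c\le k$, and $(C_{i,c},\mathrm{Cap}_c)$ for $1\le c\le k$. Note that $\mathrm{Drop}_{i,k}=\mathrm{Id}$. The state $W_{i,c}$ has the single branch $(H,\mathrm{Id})$. At $C_{i,c}$, the move *low* has the single branch $(\mathrm{Lo}_i,\mathrm{Id})$, and *high* has the single branch $(\mathrm{Hi}_i,\mathrm{Id})$.

By Lemma 1, exactly one move at $C_{i,c}$ leads to a test that is passed. All belief states at $H$, $W_{i,c}$ and $C_{i,c}$ therefore have positive value, and none is satisfactory. A controller of either kind cannot stay forever in these states, and it must leave $C_{i,c}$ by the correct move.

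Every belief $\beta$ occurs at $H$ after some possible history of the controller. Indeed, take the outcomes $W_{i,\beta(i)}$ for $i=0,\dots,d$ in turn. A state $s$ with $\beta(s)=k$ keeps degree $k$ throughout, so conditioning changes nothing.

We conclude by the usual Myhill–Nerode argument. Suppose two histories reach $H$ with the same memory and with different beliefs $\beta,\tilde\beta$. Exchanging them if necessary, choose $i,c$ with $\tilde\beta(i)<c\le\beta(i)$. The outcome $C_{i,c}$ is possible in both cases, and the controller then makes the same move in both. But the correct move is *high* for $\beta$ and *low* for $\tilde\beta$. Hence there are at least $N$ memory states.

The policy returned by VI stores only $\beta$ and is optimal everywhere. In this model it visits only belief states of positive value, so it cannot be blocked. □

We now turn to checking the output of VI. SETH [13] states that for every $\eta>0$ there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$.

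**Theorem 6.** *Assume SETH, and consider the problem of deciding, given a model, whether the policy returned by VI can be blocked.*

1. *For fixed $\ell\ge3$, it cannot be solved in time $b^hM^{O(1)}$ with $b<\ell$.*
2. *For fixed $h\ge3$, it cannot be solved in time $O(M^{h-1-\varepsilon})$ with $\varepsilon>0$.*

*This holds for static models with three actions in which the answer does not depend on ties.*

*Proof.* Take a CNF formula of bounded width with $\nu$ variables. As usual in reductions from SETH, we split the variables into groups. Divide the hidden states $1,\dots,d$ into groups of $g$, and assign at most $\lfloor g\log\ell\rfloor$ variables to each group. Fix a surjection from the $\ell^g$ contents of each group onto the assignments of its variables. The numbers $g$ and $d$ are chosen below.

In a first phase, the environment selects an assignment. Starting from $H_1$, each state $H_i$ with $1\le i\le d$ has the branches $(W_{i,c},\mathrm{Drop}_{i,c})$ for $c\in\mathcal L$. The state $W_{i,c}$ has the branch $(H_{i+1},\mathrm{Id})$. The beliefs reached at $H_{d+1}$ are exactly the $\beta_x$ with $x\in\mathcal L^d$.

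The second phase starts at $H_{d+1}$ and consists of *comparison states*. Such a state has parameters $i$ and $c\ge1$, and two successors $q_{\rm low},q_{\rm high}$.

- The move *low* has the branches $(q_{\rm low},\mathrm{Id})$ and $(\mathrm{Lo}_i,\mathrm{Cap}_c)$.
- The move *high* has the branches $(q_{\rm high},\mathrm{Id})$ and $(\mathrm{Hi}_i,\mathrm{Cap}_c)$.

The *true* move is *high* if $\beta(i)\ge c$, and *low* otherwise.

For each clause and each group, a decision tree of comparison states with $\ell^g$ leaves determines the content of the group, provided the moves are true. If this content satisfies the clause, control passes to the next clause. Otherwise it passes to the next group. If all groups fail for some clause, control enters a comparison state that is its own successor under both moves. If all clauses are satisfied, control enters the terminal state reject.

We claim that VI makes only true moves. All preferences of belief states are $0$ or $1$. So $u_t=1$ exactly at the belief states from which a satisfactory one can possibly be reached within $t$ steps, and VI selects the first action of a shortest such trajectory. At a comparison state, the true move starts one of length 2, by Lemma 1. The false move leads to a failing test, to reject or to a comparison state. None of these is within one step of a satisfactory belief state. This proves the claim.

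If the formula is satisfiable, some possible history of the returned policy therefore ends in reject, and the policy can be blocked. If it is unsatisfiable, the policy never enters reject or a failing test. It visits only belief states of value $1$, so it cannot be blocked.

The model has size $\ell^g\nu^{O(1)}$ and is built within that time. For part 1, we may assume $b>1$. Choose a constant $g$ with $\lfloor g\log\ell\rfloor>g\log b$, and let $d=g\lceil\nu/\lfloor g\log\ell\rfloor\rceil$. For part 2, take $d=h-1\ge2$, $g=1$ and $\ell=2^{\lceil\nu/d\rceil}$. In each case the excluded running time would decide satisfiability in time $O(2^{(1-\eta)\nu})$, with $\eta>0$ independent of the width. □

## 6 Conclusion and perspectives

Mixed observability reduces possibilistic planning to $N$ beliefs per visible state. We have shown that, for $h,\ell\ge3$, no deterministic algorithm for safety can go below this number in the worst case by more than logarithmic factors. On a fixed scale, each degree of caution beyond the pessimistic criterion adds exactly one to the base of the exponential. Even with a static hidden state, the optimistic policy may need all $N$ beliefs as memory, and under SETH checking it takes nearly as many steps.

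Our time bounds concern safety and blocking. They say nothing about computing only the optimistic or pessimistic value of a given belief. For fixed $h$, Corollary 1 leaves the exponent of the model size between $h-1$ and $h$. It would also be useful to identify classes of sensor models, such as the distance-based one of [7], for which safety can be certified without enumerating beliefs.

## A Proof of Theorem 2

We first rewrite the computation so that each stored record is read at most once. We then express it by recursive equations whose calls only add constants to their argument. Finally we turn the equations into a game that keeps this argument in its registers.

Single-use memory and routing that depends only on earlier requests come from [11, 12]. The shifts by powers of two form a standard compaction network, as in [10]. What we must check is that a single address, updated in place, is enough.

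Let $T=2^{n-1}$. Below, "polynomial" means polynomial in $n$, and all circuits can be built in polynomial time.

**Lemma 2.** *One can build a string $Y_0$ and a circuit $\Phi$, both of polynomial size, that define strings $Y_0,\dots,Y_{T-1}$ of a common length by*

$$Y_{t+1}=\Phi(Y_t,Y_{p_t}).$$

*Here $p_t$ is a field of $Y_t$, and $Y_p$ is the zero string for $p\ge T$. The $p_t$ are pairwise distinct, and $p_t\in\{0,\dots,t\}\cup\{T+t\}$. The first bit of $Y_{T-1}$ is $1$ if and only if $P$ does not accept within $2^n/n^3$ steps.*

*Proof.* Represent the memory as a binary tree of depth $n^2$. A leaf holds a word, and an inner node holds two pointers. A pointer is either nil, standing for an all-zero subtree, or the index $t$ of the string $Y_t$ in which the node is stored. Besides at most one node, $Y_t$ holds $t$, $p_t$, the processor state, a step counter, the root pointer and a work area.

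To load or store, descend from the root to the leaf. Read one node per step, unless its pointer is nil, and keep the pointers to the siblings in the work area. Then write a fresh copy of the whole path, from the leaf to the root, one node per step. The nodes just read no longer belong to the tree, so they are never read again. A step that reads nothing uses $p_t=T+t$.

The input is first stored by at most $n$ such accesses. Each instruction then takes $O(n^2)$ steps. When $P$ halts or its time is up, the answer is recorded in the first bit and the computation idles. For large $n$, the total $O(n^2(n+2^n/n^3))$ is less than $T-1$. Each step is computed by a circuit of polynomial size. □

A *scheme* defines partial functions from addresses $z\in\{0,\dots,\ell^d-1\}$ to strings of a fixed length. Each function symbol is defined by an expression built from three forms:

- a circuit applied to $z$ and to at most two expressions;
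- a call $f(z+a)$, where $a$ is a constant and the sum is taken modulo $\ell^d$;
- a conditional "if $e_0$ then $e_1$ else $e_2$", which tests the first bit of $e_0$.

A circuit evaluates all its arguments. A conditional evaluates its test and then only the selected branch. A value is *defined* if its evaluation terminates.

**Lemma 3.** *Given a scheme of polynomial size and a call $f(z_0)$ whose value is defined, one can build in time $\ell n^{O(1)}$ a register game with polynomially many control states. It is won if the first bit of $f(z_0)$ is $1$, and lost otherwise.*

*Proof.* The registers hold the base-$\ell$ digits of $z$. Since base conversion has polynomial circuits, we may assume that circuits receive the binary expansions of these digits. We may also assume that they use only NAND gates and constants.

The control states represent claims of the form "bit $j$ of expression $e$ at $z$ equals $y$", and similar claims about gates. The game writes $z_0$ and starts from the claim that the first bit of $f(z)$ is $1$. Claims are handled as follows.

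- For a call $f'(z+a)$, the game adds $a$ to the registers, digit by digit, with the carry in the control state. It continues with the same claim about the defining expression of $f'$.
- For a conditional, the agent announces the value of the test. Nature continues either with this announcement or with the original claim about the announced branch.
- For a gate, the agent announces two input values consistent with the claim. Nature continues with one of them.
- A claim about a circuit input that is a bit of an argument becomes a claim about that argument. A claim about a constant or a bit of a register is checked directly, and leads to accept or reject.

Consider claims about defined values. If such a claim is true, truthful announcements leave nature only true claims about defined values. If it is false, then whatever the agent announces, nature can select a false claim about a defined value. In both cases the new claim concerns a shorter evaluation or an earlier gate. By induction, true claims are won and false claims are lost. □

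The next lemma moves packets to the left over empty positions. It makes no assumption about addresses outside the interval $I$, which may depend on later steps of the computation.

A *packet* is a pair $(p,\delta)$ of $n$-bit integers. Its *$j$-th flag* is the bit of weight $2^j$ of $\delta$. Given a function $K_0$, define for $0\le j<n$, testing the cases in order,

$$K_{j+1}(z)=\begin{cases}K_j(z)&\text{if this is a packet with $j$-th flag }0,\\ K_j(z+2^j)&\text{else, if this is a packet with $j$-th flag }1,\\ \text{empty}&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 4.** *Let $I\subseteq[0,2^n)$ be an interval on which $K_0$ is defined, each value being empty or a packet. Suppose that the second component $\delta(z)$ of each packet $K_0(z)$ is the number of empty positions of $I$ before $z$. Put*

$$y_j(z)=z-(\delta(z)\bmod2^j).$$

*Then for every packet position $z\in I$ and every $0\le j\le n$, the value $K_j(y_j(z))$ is defined and equals $K_0(z)$.*

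*Proof.* We use two facts.

(a) If $[y,y+2^j)\subseteq I$, then $K_j(y)$ is defined. It is either empty or equal to $K_0(z')$ for a packet position $z'\in[y,y+2^j)$ with $y_j(z')=y$. This follows from (3) by induction on $j$.

(b) If $z'<z$ are packet positions, then $y_j(z')<y_j(z)$. Indeed, $0\le\delta(z)-\delta(z')<z-z'$, and when an integer increases, its residue modulo $2^j$ increases by at most as much.

We prove the lemma by induction on $j$. The case $j=0$ is immediate. Let $y=y_{j+1}(z)$. If the $j$-th flag of $K_0(z)$ is $0$, then $y=y_j(z)$, and the first case of (3) returns $K_0(z)$.

If the flag is $1$, then $y+2^j=y_j(z)\le z$ and $y\ge z-\delta(z)\ge\min I$. By (a), $K_j(y)$ is defined. If it were a packet with $j$-th flag $0$, it would come from some $z'<z$ with $y_{j+1}(z')=y$, contradicting (b). So the second case is tested, and it returns $K_j(y_j(z))=K_0(z)$. □

**Lemma 5.** *One can build a scheme of polynomial size with a symbol $Y$ such that $Y(t)$ is defined and equals $Y_t$ for all $t<T$.*

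*Proof.* We route request $t$ from address $t$ to address $p_t$ by sorting on the bits of $p_t$. For $0\le i\le n$, say that two requests are in the same *$i$-bucket* if their targets, written on $n$ bits, share their first $i$ bits. Let $r_i(t)$ be the number of requests before $t$ in its $i$-bucket. As the targets are distinct, $r_i(t)<2^{n-i}$. Put

$$z_i(t)=2^{n-i}\lfloor p_t/2^{n-i}\rfloor+r_i(t).$$

Then $z_0(t)=t$ and $z_n(t)=p_t$.

For $i<n$, let $b_i(p)$ be the bit of weight $2^{n-i-1}$ of $p$. Let $\delta_i(t)$ count the requests $s<t$ in the $i$-bucket of $t$ with $b_i(p_s)\ne b_i(p_t)$. Then

$$z_{i+1}(t)=z_i(t)-\delta_i(t)+b_i(p_t)2^{n-i-1},\qquad b_i(z_{i+1}(t))=b_i(p_t).\tag{4}$$

The scheme has the following equations, for $0\le i,j<n$ and $b\in\{0,1\}$. Square brackets denote the $0/1$ value of a condition. The first group computes the strings and the request located at each address:

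$$\begin{aligned}
Y(z)&=\text{if }z=0\text{ then }Y_0\text{ else }\Phi(Y(z-1),R_0(z-1)),\\
P_0(z)&=\text{the field }p\text{ of }Y(z),\\
D^{i,b}(z)&=\text{if }2^{n-i}\text{ divides }z\text{ then }0\text{ else }D^{i,b}(z-1)+[\,b_i(P_i(z-1))\ne b\,],\\
K^{i,b}_0(z)&=\text{if }b_i(P_i(z))=b\text{ then }(P_i(z),D^{i,b}(z))\text{ else empty},\\
P_{i+1}(z)&=\text{the first component of }K^{i,b}_n(z-b2^{n-i-1}),\quad\text{where }b=b_i(z).
\end{aligned}$$

The symbols $K^{i,b}_{j+1}$ are defined by (3). The second group follows a request to its target:

$$\begin{aligned}
R_i(z)&=F^{i,b}_0(z),\quad\text{where }b=b_i(P_i(z)),\\
F^{i,b}_j(z)&=F^{i,b}_{j+1}(z-e2^j),\quad\text{where $e$ is the $j$-th flag of }K^{i,b}_j(z),\\
F^{i,b}_n(z)&=R_{i+1}(z+b2^{n-i-1}),\\
R_n(z)&=\text{if }z<T\text{ then }Y(z)\text{ else the zero string}.
\end{aligned}$$

Each "where" abbreviates a conditional with two branches, so all offsets are constants. There are $O(n^2)$ symbols, each with an expression of polynomial size.

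We prove $Y(t)=Y_t$ by induction on $t$. It holds for $t=0$. Assume that $Y(s)=Y_s$ for all $s\le t$, where $t<T-1$.

We first show by induction on $i$ that $P_i(z_i(s))=p_s$ for all $s\le t$. For $i=0$ this follows from the assumption. Suppose it holds for some $i<n$, and fix an $i$-bucket and a bit $b$. The addresses $z_i(s)$ of its requests $s\le t$ form an interval $I$, in increasing order of $s$. This interval starts at a multiple of $2^{n-i}$ and contains no other such multiple. Hence $D^{i,b}$ and $K^{i,b}_0$ are defined on $I$, and the hypothesis of Lemma 4 holds. For $b=b_i(p_s)$, that lemma gives

$$K^{i,b}_j\big(z_i(s)-(\delta_i(s)\bmod2^j)\big)=(p_s,\delta_i(s)),\qquad0\le j\le n.\tag{5}$$

Taking $j=n$ and using (4), we obtain $P_{i+1}(z_{i+1}(s))=p_s$.

Now evaluate $R_i(z_i(t))$ for $i<n$. It selects $b=b_i(p_t)$. By (5), it calls $F^{i,b}_j$ at $z_i(t)-(\delta_i(t)\bmod2^j)$ for $j=0,\dots,n$ in turn. By (4), it then calls $R_{i+1}(z_{i+1}(t))$.

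Thus $R_0(t)=R_n(p_t)$. Since $p_t\le t$ or $p_t\ge T$, this value is defined and equals $Y_{p_t}$. Therefore $Y(t+1)=\Phi(Y_t,Y_{p_t})=Y_{t+1}$. □

Applying Lemma 3 to the call $Y(T-1)$ of this scheme, and reading its first bit by Lemma 2, proves Theorem 2. □
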